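\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The mean absolute deviation of sums of classical discrete variables:\\
De~Moivre's formula as a sharp upper bound,\\
and a collapse inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

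\begin{abstract}
Let $X$ be a non-constant finite signed sum of independent binomial, Poisson, negative binomial
and hypergeometric variables, with mean $\mu$ and variance $\sigma^2$. Put
$V=\sigma^2+h(1-h)$, where $h=\lceil\mu\rceil-\mu$. We prove that
\[
\E|X-\mu|\le\frac{\Gamma(2V+\frac12)}{\sqrt\pi\,\Gamma(2V)}<\sqrt{\frac{2V}{\pi}},
\]
with equality on the left exactly for translates of symmetric binomial laws. If $\mu$ is an
integer and no summand is negative binomial, we obtain a finer bound: De~Moivre's expression for
the binomial law with the same variance and third cumulant, the number of trials being allowed to
be real or infinite. At an integer mean the whole class also satisfies
$\E|X-\mu|\le2\sigma^2\Pr\{X=\mu\}$, and $\E|X-\mu|/\sigma$ increases strictly along convolution
powers. The proofs use a path of steepest descent and a joint convexity property of Kanter's
function.
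\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X\sim\Bin(N,p)$, $q=1-p$, and suppose that $Np$ is an integer. De~Moivre's formula for the
mean absolute deviation then reads
\begin{equation}\label{eq:demoivre}
\E|X-Np|=2Npq\,\Pr\{X=Np\}
=\sqrt{\frac{2Npq}{\pi}}\;e^{J(N)-J(Np)-J(Nq)},
\end{equation}
where $J$ is Binet's remainder in Stirling's formula \cite{dz,elezovic_mad}.
Elezovi\'c~\cite{elezovic} treats the Poisson, negative binomial and hypergeometric laws in
parallel with the binomial. At an integer mean his formulas show two things. All four mean
absolute deviations lie below the Gaussian value $\sqrt{2\sigma^2/\pi}$. They also collapse to
$2\sigma^2\Pr\{X=\mu\}$, except that the hypergeometric one is smaller by the factor $(N-1)/N$,
with $N$ the population size.

These facts are read off from closed forms, which are lost when the laws are convolved. We ask
what position the classical formulas occupy among the convolutions. The answer is that they are
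extremal. Let $\cC$ be the class of non-constant finite signed sums of independent classical
variables, and let $\cB$ be the subclass without negative binomial summands. The class $\cB$
contains every non-constant sum of independent Bernoulli variables.

The main result says that \eqref{eq:demoivre} is an upper bound. Let $X\in\cB$ have integer mean
$\mu$, variance $\sigma^2$ and third cumulant $\kappa_3$. Define $p\in[0,1]$ and
$N\in(0,\infty]$ by $q-p=\kappa_3/\sigma^2$ and $N=\sigma^2/(pq)$. Then
\begin{equation}\label{eq:intro-main}
\E|X-\mu|\;\le\;2\sigma^2\,\frac{\Gamma(N+1)}{\Gamma(Np+1)\,\Gamma(Nq+1)}\,p^{Np}q^{Nq},
\end{equation}
the Poisson limit being taken if $pq=0$. Up to translation and sign, equality holds for the
binomial and Poisson laws and for no others. Theorem~\ref{thm:main} gives a version for all of
$\cC$ and for every mean.

The second result removes the third cumulant. For $X\in\cC$ with arbitrary mean put
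$h=\lceil\mu\rceil-\mu$ and $V=\sigma^2+h(1-h)$. Then
\[
\E|X-\mu|\;\le\;\frac{\Gamma(2V+\frac12)}{\sqrt\pi\,\Gamma(2V)},
\]
with equality only for translates of the laws $\Bin(n,\frac12)$. On $\cB$ there is also an
elementary sharp lower bound, and together they give (Theorem~\ref{thm:variance})
\begin{equation}\label{eq:window}
-\frac14-\frac3{16V}\;\le\;\frac\pi2\bigl(\E|X-\mu|\bigr)^2-V\;\le\;-\frac18+\frac1{64V}
\qquad(X\in\cB).
\end{equation}
Neither $-\frac14$ nor $-\frac18$ can be improved.

The third result concerns the collapse. Every $X\in\cC$ with integer mean satisfies
\[
\E|X-\mu|\le2\sigma^2\Pr\{X=\mu\},
\]
and equality characterises the binomial, Poisson and negative binomial laws up to translation and
sign (Theorem~\ref{thm:collapse}). Under the same hypothesis the ratio $\E|X-\mu|/\sigma$
increases strictly to $\sqrt{2/\pi}$ along convolution powers (Theorem~\ref{thm:monotone}).

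The upper bounds rest on one change of variable. In terms of $w=1/(1-e^s)$, the cumulant
generating function of a centred member of $\cC$ is, up to a constant factor, the derivative of the
Cauchy transform of a mixture of triangular laws. Integration along the path of steepest descent
reduces \eqref{eq:intro-main} to a bound for the Poisson integral of that mixture. This bound is
Jensen's inequality, once a function known from the theory of stable laws has been shown to be
convex in two variables. Earlier work is discussed in Section~\ref{sec:conclusion}.

\section{Preliminaries}\label{sec:prelim}

Formally, $X\in\cC$ means that, in law,
\begin{equation}\label{eq:class}
X=k_0+\sum_{j=1}^{n}\varepsilon_jY_j,\qquad n\ge1,\quad k_0\in\Z,\quad\varepsilon_j=\pm1,
\end{equation}
where the $Y_j$ are independent and each is Bernoulli$(p)$, $\Poi(\lambda)$ or $\NB(r,p)$, with
its own parameters $0<p<1$, $\lambda>0$, $r>0$. Here $\NB(r,p)$ has generating function
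$(p/(1-qz))^r$. We write $X\in\cB$ if no $Y_j$ is negative binomial. A non-constant variable whose
generating function is a real-rooted polynomial lies in $\cB$. This covers the hypergeometric law
\cite{vm} and many combinatorial statistics \cite{pitman}.

To each summand $\varepsilon_jY_j$ we attach its variance $v_j$ and a real number $a_j$, its
\emph{node}. For $\varepsilon_j=1$ the node is
\[
a_j=\begin{cases}
p,& Y_j\sim\text{Bernoulli}(p),\\
0,& Y_j\sim\Poi(\lambda),\\
-q/p,& Y_j\sim\NB(r,p),
\end{cases}
\]
and a change of sign replaces $a_j$ by $1-a_j$. Thus $X\in\cB$ exactly when all nodes lie in
$[0,1]$.

\begin{lemma}[Nodes]\label{lem:nodes}
Put $w=w(s)=1/(1-e^s)$. For $X\in\cC$ and small $s\ne0$,
\begin{equation}\label{eq:nodes}
\frac{d}{ds}\log\E e^{s(X-\mu)}=\sum_j\frac{v_j}{a_j-w}.
\end{equation}
The third cumulant of $X$ is $\kappa_3=\sum_jv_j(1-2a_j)$. All nodes coincide if and only if $X$
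or $-X$ is an integer translate of a binomial, Poisson or negative binomial variable.
\end{lemma}

\begin{proof}
With $z=e^s$, the left side of \eqref{eq:nodes} for the three basic laws is
\[
\frac{pz}{q+pz}-p,\qquad \lambda(z-1),\qquad \frac{rqz}{1-qz}-\frac{rq}p .
\]
Each equals $v(z-1)/(1+a(z-1))=v/(a-w)$. A change of sign is covered by $w(-s)=1-w(s)$. The
expansion $v/(a-w)=vs+\frac12v(1-2a)s^2+\cdots$ gives $\kappa_3$. The nodes are the poles of the
rational function in \eqref{eq:nodes}, so they are determined by the law. The last assertion now
follows from the list of nodes.
\end{proof}

The next lemma reduces every mean to an integer mean. Put $\nu=\lceil\mu\rceil$ and $h=\nu-\mu$.
Let $B$ be Bernoulli$(h)$ and independent of $X$, with $B=0$ if $h=0$. We call $X^\circ=X+B$ the
\emph{completion} of $X$. Both $\cC$ and $\cB$ are closed under completion.

\begin{lemma}[Completion]\label{lem:completion}
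The variable $X^\circ$ has mean $\nu$ and variance $V=\sigma^2+h(1-h)$, and
\[
\E|X^\circ-\nu|=\E|X-\mu|.
\]
\end{lemma}

\begin{proof}
For $k\in\Z$ the function $t\mapsto|k-t|$ is affine on $[\nu-1,\nu]$. Hence
$|k-\mu|=h|k+1-\nu|+(1-h)|k-\nu|$. Put $k=X$ and take expectations.
\end{proof}

From now on the index $j$ runs over the summands of $X^\circ$. We set
\begin{equation}\label{eq:theta}
\omega_j=\frac{v_j}{V},\qquad \theta=\sum_j\omega_j\hat a_j\in[0,1],
\end{equation}
where $\hat a$ is the point of $[0,1]$ nearest to $a$. The weights $\omega_j$ sum to $1$. For
$X\in\cB$, Lemma~\ref{lem:nodes} expresses $\theta$ through the first three cumulants of $X$:
\begin{equation}\label{eq:theta-B}
1-2\theta=\frac{\kappa_3+h(1-h)(1-2h)}{V}.
\end{equation}

Let $J(x)=\log\Gamma(x)-(x-\frac12)\log x+x-\frac12\log2\pi$, with $J(\infty)=0$. For $V>0$ and
$0\le p\le1$ define the \emph{De~Moivre function}
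\begin{equation}\label{eq:D}
D(V,p)=\sqrt{\frac{2V}\pi}\,
\exp\Bigl(J\Bigl(\frac V{pq}\Bigr)-J\Bigl(\frac Vq\Bigr)-J\Bigl(\frac Vp\Bigr)\Bigr).
\end{equation}
It is continuous in $p$. For $0<p<1$ and $N=V/(pq)$, and at the endpoints, it equals
\begin{equation}\label{eq:D-gamma}
D(V,p)=\frac{2V\,\Gamma(N+1)\,p^{Np}q^{Nq}}{\Gamma(Np+1)\Gamma(Nq+1)},
\qquad D(V,0)=D(V,1)=\frac{2e^{-V}V^{V+1}}{\Gamma(V+1)} .
\end{equation}

Two classical formulas will be needed. For $a\in\R$ let $\tau_a=a\xi_1+\xi_2$, where
$(\xi_1,\xi_2)$ is uniform on the triangle $\xi_1,\xi_2\ge0$, $\xi_1+\xi_2\le1$. The density of
$\tau_a$ is triangular with knots $0,a,1$, and $1-\tau_a$ has the law of $\tau_{1-a}$. The
Hermite--Genocchi formula \cite{deboor} gives the second divided difference of a $C^2$ function as
\begin{equation}\label{eq:HG}
f[0,a,1]=\tfrac12\,\E f''(\tau_a).
\end{equation}

The second formula concerns the function
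\[
k_p(y)=\frac{(\sin py)^p(\sin qy)^q}{\sin y},\qquad 0<y<\pi,\quad0<p<1 .
\]
Let $U$ be uniform on $(0,\pi)$ and let $\mathbf e$ be an independent standard exponential
variable. Kanter~\cite{kanter} proved that $Z=k_p(U)^{1/p}\mathbf e^{-q/p}$ satisfies
$\E e^{-tZ}=e^{-t^p}$ for $t\ge0$. For real $N>0$ it follows that
\[
\Gamma(Nq+1)\,\E k_p(U)^{-N}=\E Z^{-Np}
=\frac1{\Gamma(Np)}\int_0^\infty t^{Np-1}e^{-t^p}dt=\frac{\Gamma(N+1)}{\Gamma(Np+1)},
\]
that is,
\begin{equation}\label{eq:kanter}
\frac1\pi\int_0^\pi k_p(y)^{-N}dy=\frac{\Gamma(N+1)}{\Gamma(Np+1)\Gamma(Nq+1)} .
\end{equation}

\section{The descent path}\label{sec:path}

Fix $X\in\cC$, write $s=x+iy$, and let $F(s)=\E e^{s(X^\circ-\nu)}$. In the variable $z=e^s$ this
is an \emph{integer} power of $z$ times factors of the forms
\[
q+pz^{\pm1},\qquad e^{\lambda(z^{\pm1}-1)},\qquad \bigl(p/(1-qz^{\pm1})\bigr)^r .
\]
Hence $F$ continues holomorphically to the union $\Omega$ of the strip $0<y<2\pi$ and a small disc
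about $0$. It is real on the line $y=\pi$, and it has no zeros in the strip $0<y<\pi$. On the
latter strip and near $0$ let $K=\log F$, with $K(0)=0$. By Lemma~\ref{lem:nodes},
\begin{equation}\label{eq:G}
K'(s)=V\,G(w),\qquad G(w)=\sum_j\frac{\omega_j}{a_j-w}.
\end{equation}
The map $s\mapsto w$ takes the strip $0<y<\pi$ onto the upper half-plane, and
\begin{equation}\label{eq:w}
w'=w(w-1),\qquad |w'|=\frac1{2(\cosh x-\cos y)},\qquad
\Im w=\frac{\sin y}{2(\cosh x-\cos y)} .
\end{equation}
Since the nodes are real, \eqref{eq:G} gives
\begin{equation}\label{eq:pick}
\Im K'(s)>0\qquad(0<y<\pi).
\end{equation}

\begin{lemma}[The path]\label{lem:path}
There are $c_*\in(0,\infty]$ and a real-analytic path $s_c=x(c)+iy(c)$, $0<c<c_*$, in the strip
$0<y<\pi$, such that $K(s_c)=-Vc$ and $y(c)$ is increasing. Put $w_c=w(s_c)$ and $T(c)=\Im w_c$.
\begin{enumerate}
\item[(i)] As $c\to0$, $s_c\sim i\sqrt{2c}$ and $w_c\sim i/\sqrt{2c}$.
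\item[(ii)] As $c\to c_*$, either $y(c)\to\pi$ or $|x(c)|\to\infty$. In both cases $T(c)\to0$.
\item[(iii)] $|F(x(c)+it)|\le e^{-Vc}$ for $y(c)\le t\le\pi$.
\end{enumerate}
The path depends only on the function $G$.
\end{lemma}

\begin{proof}
By \eqref{eq:pick}, $\Im K(x+iy)$ has positive derivative in $x$. So for each $y\in(0,\pi)$ it has
at most one zero $x$, and a zero continues analytically to neighbouring values of $y$.

Near the origin, $y^{-1}\Im K(x+iy)$ is real-analytic, is even in $y$, and equals $K'(x)$ at
$y=0$. Since $K'(0)=0$ and $K''(0)=V$, the implicit function theorem gives a zero $x=O(y^2)$ for
small $y$. Let $(0,y_*)\subset(0,\pi)$ be the largest interval on which the zero exists. If
$y_*<\pi$, then $|x|\to\infty$ as $y\to y_*$. Indeed, a finite accumulation point would be a zero
at $y_*$, and this zero would continue beyond $y_*$.

On the curve so obtained, $c=-K/V$ is real. Its derivative
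$dc/dy=-K'(s)(dx/dy+i)/V$ does not vanish, by \eqref{eq:pick}, and $c\sim y^2/2$ as $y\to0$.
Hence $c$ is an increasing analytic parameter, and (i) holds. Part (ii) follows from the
alternative above and \eqref{eq:w}. Part (iii) holds because
$\partial_t\log|F(x+it)|=-\Im K'(x+it)<0$ for $0<t<\pi$.
\end{proof}

\begin{proposition}[A positive integral]\label{prop:integral}
Let $A(c)=\int_0^{\min(c,c_*)}T(t)\,dt$ for $c\ge0$. Then
\begin{equation}\label{eq:integral}
\E|X-\mu|=\frac{2V}\pi\int_0^{c_*}e^{-Vc}\,T(c)\,dc
=\frac{2V^2}\pi\int_0^\infty e^{-Vc}A(c)\,dc .
\end{equation}
\end{proposition}

\begin{proof}
Fej\'er's integral $\int_0^\pi\frac{1-\cos kt}{1-\cos t}\,dt=\pi|k|$, $k\in\Z$, and
Lemma~\ref{lem:completion} give
\begin{equation}\label{eq:fejer}
\E|X-\mu|=\frac1\pi\int_0^\pi\frac{1-\Re F(it)}{1-\cos t}\,dt .
\end{equation}
Since $F-1$ has a double zero at $0$, the function
\[
W(s)=\int_0^s\bigl(F(\zeta)-1\bigr)w'(\zeta)\,d\zeta
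\]
is holomorphic on the simply connected domain $\Omega$. We have $w'(it)=-1/(2(1-\cos t))$, so
$\Im W(i\pi)=\frac\pi2\E|X-\mu|$. The integrand of $W$ is real on the line $y=\pi$. Therefore
$\Im W$ has the same value at every point of that line.

By Lemma~\ref{lem:path}(ii),(iii) and \eqref{eq:w},
\[
\bigl|W(x(c)+i\pi)-W(s_c)\bigr|\le\frac{\pi-y(c)}{\cosh x(c)-\cos y(c)}\longrightarrow0
\qquad(c\to c_*).
\]
Thus $\Im W(s_c)\to\frac\pi2\E|X-\mu|$. On the other hand, integration along the path gives
\[
\Im W(s_c)=\int_0^c(e^{-Vt}-1)\,T'(t)\,dt=(e^{-Vc}-1)\,T(c)+V\int_0^ce^{-Vt}\,T(t)\,dt .
\]
The boundary term at $0$ vanishes by Lemma~\ref{lem:path}(i). Letting $c\to c_*$ proves the first
equality in \eqref{eq:integral}. The second is Tonelli's theorem.
\end{proof}

\section{The collapse inequality}\label{sec:collapse}

Write $P(k)=\Pr\{X=k\}$. The number $\Pr\{X^\circ=\nu\}=hP(\nu-1)+(1-h)P(\nu)$ is the linear
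interpolation of the mass function at $\mu$.

\begin{theorem}[The collapse as a case of equality]\label{thm:collapse}
For every $X\in\cC$,
\begin{equation}\label{eq:collapse}
\E|X-\mu|\le2V\,\bigl[hP(\nu-1)+(1-h)P(\nu)\bigr].
\end{equation}
Equality holds if and only if $X^\circ$ or $-X^\circ$ is an integer translate of a binomial,
Poisson or negative binomial variable. In particular, $\E|X-\mu|\le2\sigma^2P(\mu)$ when
$\mu\in\Z$.
\end{theorem}

\begin{proof}
\emph{Step 1: the mass as an integral along the path.} By Fourier inversion,
$\pi\Pr\{X^\circ=\nu\}=\Im\int_0^{i\pi}F(\zeta)\,d\zeta$. As $F$ is real on the line $y=\pi$, the
upper limit may be moved to $x(c)+i\pi$. Hence
\[
\pi\Pr\{X^\circ=\nu\}=\int_0^ce^{-Vt}y'(t)\,dt+R(c),\qquad
R(c)=\int_{y(c)}^\pi\Re F(x(c)+it)\,dt .
\]

\emph{Step 2: the remainder has a non-negative limit as $c\to c_*$.} If $y(c)\to\pi$, then
$R(c)\to0$ by Lemma~\ref{lem:path}(iii). Otherwise $y(c)\to y_*<\pi$ and $|x(c)|\to\infty$.
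Replacing $X^\circ$ by $-X^\circ$ if necessary, we may assume $x(c)\to+\infty$. By \eqref{eq:G},
\[
K(s)=\lambda e^s+\beta s+\gamma+O(e^{-x})\qquad(x\to+\infty)
\]
uniformly in $0<y<\pi$. Here $\lambda\ge0$ is the total variance at the node $0$, and $\beta$ is
real. Since $\Im K(s_c)=0$ and $\sin y_*>0$, we must have $\lambda=0$.

If $\beta\ne0$, then $Vc=|K(s_c)|\to\infty$, and again $R(c)\to0$. If $\beta=0$, then $\gamma$ is
real and $R(c)\to(\pi-y_*)e^\gamma>0$. In every case
\begin{equation}\label{eq:mass}
\pi\Pr\{X^\circ=\nu\}\ge\int_0^{c_*}e^{-Vc}y'(c)\,dc .
\end{equation}

\emph{Step 3: comparison of the integrands.} Differentiating $K(s_c)=-Vc$ gives
$ds_c/dc=-1/G(w_c)$. By the Cauchy--Schwarz inequality,
\[
y'(c)=\frac{\Im G(w_c)}{|G(w_c)|^2}
=T(c)\,\frac{\sum_j\omega_j|a_j-w_c|^{-2}}{\bigl|\sum_j\omega_j(a_j-w_c)^{-1}\bigr|^2}\ge T(c),
\]
and the inequality is strict unless all nodes coincide. Together with \eqref{eq:mass} and
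\eqref{eq:integral} this proves \eqref{eq:collapse}, strictly when there are two distinct nodes.

If all nodes coincide, Lemma~\ref{lem:nodes} identifies $X^\circ$ as one of the listed laws.
Equality is then the classical collapse identity at an integer mean
\cite[Theorem~3.1]{elezovic}.
\end{proof}

\begin{remark}\label{rem:hyp}
For a hypergeometric law with integer mean, the ratio of the two sides of \eqref{eq:collapse} is
$(N-1)/N$ \cite[\S6]{elezovic}. Theorem~\ref{thm:collapse} explains why this factor is less than
$1$: the hypergeometric law is a Bernoulli sum with unequal success probabilities.
\end{remark}

\section{The De~Moivre bound}\label{sec:main}

\subsection{The triangular potential}

For $a\in\R$ and $\Im w>0$ define
\[
L_a(w)=\frac12\,\E\frac1{\tau_a-w},\qquad L=\sum_j\omega_jL_{a_j}.
\]
The imaginary part is a multiple of the Poisson integral of the triangular density:
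\begin{equation}\label{eq:poisson}
\Im L_a(\alpha+iT)=\frac12\,\E\frac{T}{(\tau_a-\alpha)^2+T^2}.
\end{equation}

\begin{lemma}\label{lem:potential}
We have $K(s)=VL'(w)$ in the strip $0<y<\pi$, and
\begin{equation}\label{eq:legendre}
A(c)-c\,T(c)=\Im L(w_c)\qquad(0<c<c_*).
\end{equation}
\end{lemma}

\begin{proof}
Formula \eqref{eq:HG} with $f(t)=1/(t-w)$ gives
\[
L_a''(w)=\E(\tau_a-w)^{-3}=\frac1{w(w-1)(a-w)} .
\]
By \eqref{eq:w} and \eqref{eq:G}, the functions $VL'(w(s))$ and $K(s)$ have the same derivative.
Both tend to $0$ as $s\to0$, so they are equal.

In particular $L'(w_c)=-c$, and hence $\frac d{dc}\Im L(w_c)=-c\,T'(c)$. This is also the
derivative of $A(c)-cT(c)$. Both sides of \eqref{eq:legendre} tend to $0$ as $c\to0$, by
Lemma~\ref{lem:path}(i).
\end{proof}

\subsection{The Kanter function}

We normalise the logarithm of Kanter's function by setting
\begin{equation}\label{eq:u}
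u(y,p)=\frac1{pq}\log\frac{k_p(y)}{p^pq^q}.
\end{equation}
Euler's product gives $\ell(y):=\log(y/\sin y)=\sum_{n\ge1}\gamma_ny^{2n}$ for $|y|<\pi$, with
$\gamma_n=\zeta(2n)/(n\pi^{2n})>0$. Since $pq\,u=\ell(y)-p\,\ell(py)-q\,\ell(qy)$, we obtain
\begin{equation}\label{eq:u-series}
u(y,p)=\sum_{n\ge1}\gamma_n\,b_{2n}(p)\,y^{2n},\qquad
b_m(p)=\frac{1-p^{m+1}-q^{m+1}}{pq}=f_m(p)+f_m(q),
\end{equation}
where $f_m(p)=1+p+\dots+p^{m-1}$.

As $2\le b_m\le2m$, the series extends $u$ continuously to $[0,\pi)\times[0,1]$. Its first term is
$y^2/2$, and $u(y,p)\ge2\ell(y)$. Thus $u(\cdot,p)$ increases from $0$ to $\infty$ on $[0,\pi)$.
By \eqref{eq:kanter} and \eqref{eq:D-gamma},
\begin{equation}\label{eq:D-integral}
D(V,p)=\frac{2V}\pi\int_0^\pi e^{-Vu(y,p)}\,dy\qquad(V>0,\ 0\le p\le1),
\end{equation}
the endpoint cases following by bounded convergence.

\begin{proposition}[Joint convexity]\label{prop:convex}
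The function $u$ is strictly convex on $(0,\pi)\times[0,1]$.
\end{proposition}

\begin{proof}
We show that every term of \eqref{eq:u-series} is convex and that the second is strictly convex.
For $y>0$, $m\ge2$ and a positive function $b$, the Hessian of $y^mb(p)$ is positive semidefinite
if
\begin{equation}\label{eq:hessian}
(m-1)\,b\,b''\ge m\,(b')^2,
\end{equation}
and it is positive definite if this inequality is strict.

\emph{The terms $m=2,4,6$.} With $\beta=1-p+p^2$ we have $b_2=3$, $b_4=5\beta$ and
$b_6=7\beta^2$. On $[0,1]$, $(\beta')^2=1-4pq\le\beta$ and $\beta''=2$. The case $m=2$ is trivial.
For $m=4$, $3\beta\beta''=6\beta>4(\beta')^2$. For $m=6$ and $b=\beta^2$,
\[
5\,b\,b''=5\beta^2\bigl(2(\beta')^2+4\beta\bigr)\ge30\,\beta^2(\beta')^2
\ge24\,\beta^2(\beta')^2=6\,(b')^2 .
\]

\emph{The terms $m\ge8$.} It suffices to prove \eqref{eq:hessian} for $b=f_m$ and $0<p<1$.
Convexity of $y^mf_m(q)$ then follows by reflection, and the endpoints follow by continuity.
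Differentiate $f_m(p)=m\int_0^1(1-qt)^{m-1}dt$ and substitute $r=t/(1-qt)$. This gives
\[
f_m=mM_0,\qquad f_m'=m(m-1)M_1,\qquad f_m''=m(m-1)(m-2)M_2,
\]
where
\[
M_k=\int_0^{1/p}\frac{r^k\,dr}{(1+qr)^{m+1}} .
\]
These are the moments of a non-increasing function on $(0,\infty)$. Such a function is a mixture,
with some positive measure $\rho$, of indicators of intervals $(0,R)$. Hence
$(k+1)M_k=\int R^{k+1}\rho(dR)$, and the Cauchy--Schwarz inequality gives the Gauss--Winckler
inequality $3M_0M_2\ge4M_1^2$. Consequently
\[
(m-1)f_mf_m''\ge\tfrac43(m-2)(f_m')^2\ge m\,(f_m')^2\qquad(m\ge8).\qedhere
\]
\end{proof}

For $T>0$ and $0\le p\le1$ put
\begin{equation}\label{eq:H}
H(T,p)=\max_{0\le y<\pi}\bigl(y-T\,u(y,p)\bigr).
\end{equation}
The maximum is attained at a positive $y$, because $u=O(y^2)$. This $y$ stays away from $\pi$
uniformly in $p$, because $u\ge2\ell$. So $H(T,\cdot)$ is continuous. Applying
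Proposition~\ref{prop:convex} on the segment that joins the maximisers for two values of $p$, we
see that
\begin{equation}\label{eq:concave}
p\mapsto H(T,p)\ \text{ is strictly concave on }[0,1].
\end{equation}
The next lemma links $H$ with the triangular laws.

\begin{lemma}\label{lem:peak}
For $a\in\R$, $\alpha\in\R$ and $T>0$,
\[
\Im L_a(\alpha+iT)\le H(T,\hat a).
\]
The inequality is strict if $a\notin[0,1]$.
\end{lemma}

\begin{proof}
\emph{Nodes in $[0,1]$.} By continuity we may take $a=p\in(0,1)$. Formula \eqref{eq:HG} with
$f(t)=(t-w)\log(w-t)$ gives, with principal logarithms,
\[
pq\,L_p(w)=(w-p)\log(w-p)-qw\log w-p(w-1)\log(w-1).
\]
Therefore
\begin{align}
pq\,L_p'(w)&=\log(w-p)-q\log w-p\log(w-1),\label{eq:Lprime}\\
L_p(w)&=w\,L_p'(w)+\frac1q\bigl(\log(w-1)-\log(w-p)\bigr).\label{eq:L}
\end{align}

By \eqref{eq:poisson}, $\Im L_p(\alpha+iT)$ is positive and tends to $0$ as $|\alpha|\to\infty$.
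It is enough to bound it at a point $w=\alpha+iT$ where it is maximal in $\alpha$. At such a point
$\Im L_p'(w)=0$.

Let $y=\arg(w-1)-\arg w\in(0,\pi)$ be the angle at $w$ of the triangle with vertices $0,1,w$. By
\eqref{eq:Lprime}, the condition $\Im L_p'(w)=0$ says that
\[
\arg(w-p)-\arg w=py,\qquad\arg(w-1)-\arg(w-p)=qy .
\]
So the segment from $w$ to $p$ divides the angle and the base in the same ratio. Computing the
areas of the triangle and of its two parts, we find
\[
|w||w-1|\sin y=T,\qquad|w||w-p|\sin py=pT,\qquad|w-1||w-p|\sin qy=qT .
\]
Substitution in \eqref{eq:Lprime} gives
\[
pq\,L_p'(w)=q\log\frac{q\sin y}{\sin qy}+p\log\frac{p\sin y}{\sin py}=-pq\,u(y,p).
\]
Now \eqref{eq:L} yields $\Im L_p(w)=y-T\,u(y,p)\le H(T,p)$.

\emph{Nodes outside $[0,1]$.} By the symmetry $a\mapsto1-a$ we may assume $a<0$. Put
$g(t)=1-\sqrt{\Pr\{\tau_a>t\}}$ for $t\in\R$. Since $\Pr\{\tau_0>t\}=(1-t)^2$ on $[0,1]$, the
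variable $g(\tau_a)$ has the law of $\tau_0$.

On $(0,1)$ we have $\Pr\{\tau_a>t\}=(1-t)^2/(1-a)$, so $g'=(1-a)^{-1/2}$. On $(a,0)$ the density
of $\tau_a$ is at most $2/(1-a)$ and the tail is at least $1/(1-a)$, so
$0\le g'\le(1-a)^{-1/2}$. On each of the two remaining half-lines $g$ is constant. Thus $g$ is a
strict contraction, and \eqref{eq:poisson} gives
\[
\Im L_a(\alpha+iT)<\Im L_0\bigl(g(\alpha)+iT\bigr)\le H(T,0).\qedhere
\]
\end{proof}

\subsection{The extremal theorem}

\begin{theorem}[De~Moivre's formula as an upper bound]\label{thm:main}
Let $X\in\cC$, let $V=\sigma^2+h(1-h)$, and let $\theta$ be given by \eqref{eq:theta}, or
equivalently by \eqref{eq:theta-B} when $X\in\cB$. Then
\begin{equation}\label{eq:main}
\E|X-\mu|\le D(V,\theta).
\end{equation}
Equality holds if and only if $X^\circ$ or $-X^\circ$ is an integer translate of a binomial or
Poisson variable.
\end{theorem}

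\begin{proof}
By Lemma~\ref{lem:nodes}, the listed laws are those whose nodes all coincide and lie in $[0,1]$.
For them equality follows from Theorem~\ref{thm:collapse} and \eqref{eq:D-gamma}. Suppose now that
$X^\circ$ is not one of them.

\emph{Step 1: the potential of the mixture.} By Lemma~\ref{lem:peak} and \eqref{eq:concave},
\[
\Im L(\alpha+iT)\le\sum_j\omega_jH(T,\hat a_j)\le H(T,\theta).
\]
The first inequality is strict if some node lies outside $[0,1]$. If none does, then two nodes
differ and the second inequality is strict. So
\begin{equation}\label{eq:mixture}
\Im L(w)<H(\Im w,\theta)\qquad(\Im w>0).
\end{equation}

\emph{Step 2: from the potential to $A$.} Fix $c>0$. Let $\eta(c)\in(0,\pi)$ solve
$u(\eta,\theta)=c$, and put $T_0=1/\partial_yu(\eta(c),\theta)$. Since $u(\cdot,\theta)$ is convex,
\[
H(T_0,\theta)=\eta(c)-T_0c .
\]
Consider $t\mapsto A(t)-T_0t$ on $[0,\infty)$. By Lemma~\ref{lem:path}(i) it increases near $0$.
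By Lemma~\ref{lem:path}(ii) it decreases on $[t_1,\infty)$ for some $t_1<c_*$. Its maximum is
therefore attained at some $t_0\in(0,c_*)$, and $T(t_0)=T_0$ there. By \eqref{eq:legendre} and
\eqref{eq:mixture},
\[
A(c)-T_0c\le A(t_0)-t_0T(t_0)=\Im L(w_{t_0})<H(T_0,\theta)=\eta(c)-T_0c .
\]
Hence $A(c)<\eta(c)$ for every $c>0$.

\emph{Step 3: integration.} By \eqref{eq:integral}, Tonelli's theorem and \eqref{eq:D-integral},
\[
\E|X-\mu|<\frac{2V^2}\pi\int_0^\infty e^{-Vc}\eta(c)\,dc
=\frac{2V}\pi\int_0^\pi e^{-Vu(y,\theta)}\,dy=D(V,\theta).\qedhere
\]
\end{proof}

For $X\in\cB$ and $\mu\in\Z$, \eqref{eq:main} is \eqref{eq:intro-main}. For a sum of Poisson and
negative binomial variables with positive signs and integer mean we have $\theta=0$. The bound is
then the Poisson expression $D(\sigma^2,0)$.

\begin{remark}[Comparison with Hoeffding's bound]\label{rem:hoeffding}
Let $X$ be a sum of $n$ independent Bernoulli$(p_j)$ variables with integer mean. Hoeffding's
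convex-order theorem \cite{hoeffding} bounds $\E|X-\mu|$ by the mean absolute deviation of
$\Bin(n,\mu/n)$. Both that bound and \eqref{eq:main} are values of
\[
\Phi(m_1,m_2)=\frac{2\,\Gamma(m_1+m_2)}{\Gamma(m_1)\Gamma(m_2)}\,
\frac{m_1^{m_1}m_2^{m_2}}{(m_1+m_2)^{m_1+m_2}},
\]
taken at $(\mu,n-\mu)$ and at $(V/(1-\theta),V/\theta)$ respectively. The function $\Phi$
increases in each variable, because $(\log\Gamma)'(x)-\log x$ is increasing. By the
Cauchy--Schwarz inequality, $V^2\le\sum p_j\sum p_jq_j^2=\mu V(1-\theta)$, and likewise
$V^2\le(n-\mu)V\theta$. So \eqref{eq:main} is never weaker than Hoeffding's bound. It can be much
stronger, since Hoeffding's bound may be arbitrarily large at a fixed variance.
\end{remark}

\section{The Gaussian limit}\label{sec:variance}

\subsection{The two extremal laws}

Let $I_0,I_1$ be the modified Bessel functions, and put
\[
S(V)=Ve^{-V}\bigl(I_0(V)+I_1(V)\bigr).
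\]
The \emph{symmetric Skellam law} of variance $V$ is the law of the difference of two independent
$\Poi(V/2)$ variables.

\begin{theorem}[The fair coin and the Skellam law]\label{thm:variance}
For every $X\in\cC$,
\begin{equation}\label{eq:upper}
\E|X-\mu|\le\frac{\Gamma(2V+\frac12)}{\sqrt\pi\,\Gamma(2V)}<\sqrt{\frac{2V}\pi},
\end{equation}
with equality on the left if and only if $X$ is an integer translate of $\Bin(n,\frac12)$ for some
$n\ge1$. For every $X\in\cB$,
\begin{equation}\label{eq:lower}
\E|X-\mu|\ge S(V),
\end{equation}
with equality if and only if $X$ is an integer translate of a symmetric Skellam variable.
Moreover \eqref{eq:window} holds on $\cB$, and its constants $-\frac14$ and $-\frac18$ are best
possible.
\end{theorem}

\begin{proof}
\emph{The upper bound.} The function $u(y,\cdot)$ is strictly convex and symmetric about
$\frac12$. By \eqref{eq:D-integral}, $D(V,\theta)<D(V,\frac12)$ unless $\theta=\frac12$. The
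duplication formula identifies $D(V,\frac12)$ with the middle term of \eqref{eq:upper}. The
inequality $u>y^2/2$ in \eqref{eq:D-integral} gives the Gaussian bound.

By Theorem~\ref{thm:main}, equality holds on the left exactly when every node of $X^\circ$ equals
$\frac12$. Then $X$ is a translate of some $\Bin(n,\frac12)$. Conversely, such an $X$ has
$h\in\{0,\frac12\}$, so every node of its completion equals $\frac12$.

\emph{The lower bound.} We use the estimate of Baillon, Cominetti and Vaisman~\cite{bcv}. For
$0<t\le\pi$,
\[
|q+pe^{it}|^2=1-2pq(1-\cos t)<e^{-2pq(1-\cos t)},
\]
while a Poisson factor has modulus $e^{-\lambda(1-\cos t)}$. Hence
$|F(it)|\le e^{-V(1-\cos t)}$ on $\cB$, and \eqref{eq:fejer} gives
\[
\E|X-\mu|\ge\frac1\pi\int_0^\pi\frac{1-e^{-V(1-\cos t)}}{1-\cos t}\,dt=S(V).
\]
The last equality holds because both sides vanish at $V=0$ and have derivative $e^{-V}I_0(V)$.
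Equality in \eqref{eq:lower} means $F(it)=e^{-V(1-\cos t)}$. Then $X^\circ-\nu$ is symmetric
Skellam. It has no Bernoulli summand, so $X=X^\circ$.

\emph{The window.} Watson's inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$, valid for
$x>0$ \cite{watson}, gives
\[
\frac\pi2D(V,\tfrac12)^2<\frac{V^2}{V+\frac18}<V-\frac18+\frac1{64V}.
\]
For the other side, start from
$S(V)=\frac V\pi\int_0^\pi e^{-V(1-\cos t)}(1+\cos t)\,dt$ and substitute $r=V(1-\cos t)$:
\begin{equation}\label{eq:S}
S(V)=\sqrt{\frac{2V}\pi}\int_0^\infty\frac{e^{-r}}{\sqrt{\pi r}}
\sqrt{\Bigl(1-\frac r{2V}\Bigr)_+}\;dr .
\end{equation}
Since $\sqrt{(1-x)_+}\ge1-\frac x2-\frac{x^2}2$ for $x\ge0$, the integral is at least $1-\delta$,
where $\delta=\frac1{8V}+\frac3{32V^2}$. Its square is therefore at least $1-2\delta$. This is the
left side of \eqref{eq:window}.

Finally, as $V\to\infty$, Stirling's formula gives $\frac\pi2D(V,\frac12)^2-V\to-\frac18$, and
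\eqref{eq:S} gives $\frac\pi2S(V)^2-V\to-\frac14$. These limits are realised along the two
families of extremal laws.
\end{proof}

\begin{remark}[The hypotheses]
Both classes are needed where they appear. A random sign has integer mean and
$\E|X|=\sigma=1$, so \eqref{eq:upper} fails for general integer-valued variables. The negative
binomial law with mean $1$ has $\E|X-1|\le2$ and variance $1+1/r$, so \eqref{eq:lower} fails on
$\cC$ for small $r$.
\end{remark}

\subsection{The monotonicity theorem}

\begin{theorem}[Monotone convergence]\label{thm:monotone}
Let $X\in\cC$ have integer mean, and let $X_1,X_2,\dots$ be independent copies of $X$. Then
\[
\frac{\E|X_1+\dots+X_n-n\mu|}{\sigma\sqrt n}
\]
increases strictly with $n$, and its limit is $\sqrt{2/\pi}$.
\end{theorem}

\begin{proof}
All these sums have the same $G$, and hence the same path and the same $A$. By
\eqref{eq:integral} with $V=n\sigma^2$, the ratio equals
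\[
\frac2\pi\int_0^\infty e^{-t}\sqrt t\;Q\Bigl(\frac t{n\sigma^2}\Bigr)\,dt,
\qquad Q(c)=\frac{A(c)}{\sqrt c}.
\]
For $0<c<c_*$, \eqref{eq:legendre} and \eqref{eq:poisson} give
\[
A(c)-cT(c)=\frac{T(c)}2\sum_j\omega_j\,\E|\tau_{a_j}-w_c|^{-2}>T(c)\,|L'(w_c)|=c\,T(c).
\]
The inequality is strict because the argument of $(\tau_a-w)^{-2}$ is not almost surely constant.
So $A>2cA'$ on $(0,c_*)$. As $A$ is constant beyond $c_*$, the function $Q$ is strictly decreasing
on $(0,\infty)$. By Lemma~\ref{lem:path}(i), $Q(0+)=\sqrt2$, and monotone convergence gives the
limit.
\end{proof}

\section{The pattern of equalities}\label{sec:pattern}

The table shows which of the four bounds are attained, in terms of the law of $X^\circ$ up to
translation and sign. Each listed law is understood to have integer mean.

\begin{center}\small
\begin{tabular}{llcccc}
\hline
law of $X^\circ$ & nodes & $2V\Pr\{X^\circ=\nu\}$ & $D(V,\theta)$ & $D(V,\frac12)$ & $S(V)$\\
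\hline
$\Bin(N,\frac12)$ & $\frac12$ & equal & equal & equal & strict\\[2pt]
$\Bin(N,p)$, $p\ne\frac12$ & $p$ & equal & equal & strict & strict\\[2pt]
$\Poi(\lambda)$ & $0$ & equal & equal & strict & strict\\[2pt]
$\NB(r,p)$ & $-q/p$ & equal & strict & strict & not in $\cB$\\[2pt]
hypergeometric & several, in $(0,1)$ & strict & strict & strict & strict\\[2pt]
symmetric Skellam & $0$ and $1$ & strict & strict & strict & equal\\
\hline
\end{tabular}
\end{center}

The collapse requires a single node. Equality in the De~Moivre bound requires in addition that
this node lie in $[0,1]$, and the fair coin places it at the midpoint. The minimum over $\cB$ is
reached when the variance is split equally between the two endpoints.

\section{Concluding remarks}\label{sec:conclusion}

For the history of De~Moivre's identity, and of von Bortkiewicz's ratio of the mean absolute
deviation to $2\sigma^2$ times the density at the mean, see Diaconis and Zabell~\cite{dz}. The
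Binet form \eqref{eq:demoivre} and its analogues for the other three laws are taken from
Elezovi\'c~\cite{elezovic_mad,elezovic}. For a single classical law his enveloping series give
bounds to every order. Our results concern the convolutions, to which those formulas do not apply.

Frame~\cite{frame} found that for the binomial law with fixed $p$
\[
\frac\pi2\bigl(\E|X-Np|\bigr)^2=Npq+h(1-h)-\frac{1-pq}6+O(N^{-1}).
\]
Lemma~\ref{lem:completion} identifies his term $h(1-h)$ as the variance of one extra trial.
Inequality \eqref{eq:window} is a non-asymptotic counterpart of his formula for all of $\cB$.

The closest earlier upper bound for Bernoulli sums known to us is Hoeffding's \cite{hoeffding},
which fixes the mean and the number of trials; see Remark~\ref{rem:hoeffding}. The shifted
binomial law fitted to three moments was used as an approximation by Pek\"oz, R\"ollin,
\v Cekanavi\v cius and Shwartz~\cite{prcs}. Theorem~\ref{thm:main} shows that, for the mean
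absolute deviation at an integer mean, this fit with unrounded parameters never underestimates.
In a different setting, Galatan~\cite{galatan} recently proved the Gaussian bound
$\E|X|\le\sqrt{2/\pi}\,\|X\|_2$ on every homogeneous Wiener chaos, by another method.

Lower bounds have been proved for single laws. Berend and Kontorovich~\cite{bk} obtained
$\E|X-\mu|\ge\sigma/\sqrt2$ for $\Bin(N,p)$ with $1/N\le p\le1-1/N$. Ai and Pelekis
\cite[Theorem~2.6]{ap} obtained a bound of this kind for the hypergeometric law, with a constant
below $0.33$. Their hypotheses make the four expected cell counts at least $1$. The reciprocals of
these counts sum to $N/((N-1)\sigma^2)$, so that $\sigma^2>\frac14$. By \eqref{eq:S} the ratio
$S(V)/\sqrt V$ is increasing; it exceeds $0.44$ at $V=\frac14$ and $1/\sqrt2$ at $V=2$. Thus
\eqref{eq:lower} improves the second bound in its whole range and the first when $V\ge2$. The
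proof of \eqref{eq:lower} is, however, only the Fourier argument of \cite{bcv} applied to a
different kernel.

The use of the contour on which a transform is positive to prove a sharp inequality follows
Tang~\cite{tang}. He bounded the density at the mean of a weighted sum of exponential variables by
a differential inequality along that contour. Lemma~\ref{lem:path} is a lattice version of his
construction. Formula \eqref{eq:kanter} is a standard consequence of \cite{kanter}, and orderings
of the associated stable laws in the parameter are studied by Simon~\cite{simon}. We have not
found Proposition~\ref{prop:convex}, Theorems~\ref{thm:collapse}, \ref{thm:main}
and~\ref{thm:monotone}, or the bound \eqref{eq:upper} in the literature.

Two questions remain. The bound \eqref{eq:upper} is attained only when $2V$ is an integer, and we
have not determined the supremum of the mean absolute deviation for other values of $V$. We also
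do not know whether $D(V,\theta)\le2V\Pr\{X^\circ=\nu\}$ throughout $\cB$. That inequality would
place De~Moivre's expression between the two sides of the collapse inequality.

\begin{thebibliography}{99}

\bibitem{ap} J.~Ai and C.~Pelekis, On lower bounds for hypergeometric tails,
arXiv:2601.09485 (2026).

\bibitem{bcv} J.-B.~Baillon, R.~Cominetti and J.~Vaisman, A sharp uniform bound for the
distribution of sums of Bernoulli trials, \emph{Combin. Probab. Comput.} \textbf{25} (2016),
352--361.

\bibitem{bk} D.~Berend and A.~Kontorovich, A sharp estimate of the binomial mean absolute
deviation with applications, \emph{Statist. Probab. Lett.} \textbf{83} (2013), 1254--1259.

\bibitem{deboor} C.~de~Boor, Divided differences, \emph{Surv. Approx. Theory} \textbf{1} (2005),
46--69.

\bibitem{dz} P.~Diaconis and S.~Zabell, Closed form summation for classical distributions:
variations on a theme of De~Moivre, \emph{Statist. Sci.} \textbf{6} (1991), 284--302.

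\bibitem{elezovic_mad} N.~Elezovi\'c, Local binomial expansions with an Appell shift, and the mean
absolute deviation of the binomial distribution, arXiv:2607.18494 (2026).

\bibitem{elezovic} N.~Elezovi\'c, The mean absolute deviation of the classical discrete
distributions: collapse identities, complete asymptotic expansions, and enveloping series,
arXiv:2608.06232 (2026).

\bibitem{frame} J.~S.~Frame, Mean deviation of the binomial distribution, \emph{Amer. Math.
Monthly} \textbf{52} (1945), 377--379.

\bibitem{galatan} A.~Galatan, Sharp moment comparisons for Gaussian chaoses,
arXiv:2612.29892 (2026).

\bibitem{hoeffding} W.~Hoeffding, On the distribution of the number of successes in independent
trials, \emph{Ann. Math. Statist.} \textbf{27} (1956), 713--721.

\bibitem{kanter} M.~Kanter, Stable densities under change of scale and total variation
inequalities, \emph{Ann. Probab.} \textbf{3} (1975), 697--707.

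\bibitem{prcs} E.~A.~Pek\"oz, A.~R\"ollin, V.~\v Cekanavi\v cius and M.~Shwartz, A three-parameter
binomial approximation, \emph{J. Appl. Probab.} \textbf{46} (2009), 1073--1085.

\bibitem{pitman} J.~Pitman, Probabilistic bounds on the coefficients of polynomials with only real
zeros, \emph{J. Combin. Theory Ser. A} \textbf{77} (1997), 279--303.

\bibitem{simon} T.~Simon, Comparing Fr\'echet and positive stable laws, arXiv:1310.1888 (2013).

\bibitem{tang} C.~Tang, Simplex slicing: an asymptotically-sharp lower bound,
arXiv:2403.13224 (2024).

\bibitem{vm} V.~A.~Vatutin and V.~G.~Mikhailov, Limit theorems for the number of empty cells in an
equiprobable scheme for group allocation of particles, \emph{Theory Probab. Appl.} \textbf{27}
(1982), 734--743.

\bibitem{watson} G.~N.~Watson, A note on gamma functions, \emph{Edinburgh Math. Notes}
\textbf{42} (1959), 7--9.

\end{thebibliography}

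\end{document}
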